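# A CENTRAL LIMIT THEOREM FOR REPEATED GEOMETRIC EXTRAPOLATION OF GAUSSIAN KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimator of Fauzi and Maesono (2017) applies a nonlinear smoother, geometric extrapolation, once to the empirical distribution function. We ask what happens when the smoother is applied $N$ times, and answer this for the Gaussian kernel. For every initial distribution function with finite mean, the iterates, rescaled by a multiple of $N^{1/4}$, converge in $L^2$ at a polynomial rate to one universal function. This function is positive and analytic and solves a nonlinear fourth order differential equation, but it is not a distribution function. The reason is that the iterates approximate the Derrida–Lebowitz–Speer–Spohn equation of statistical physics. We prove this approximation also for all nonnegative square integrable data in every dimension. The key fact is that Gaussian geometric extrapolation never increases the integral of the square of a function.

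*Key Words and Phrases:* Central Limit Theorem, Distribution Function, DLSS Equation, Geometric Extrapolation, Iterated Smoothing, Kernel Method, Product Formula.

## 1. Introduction

A classical way to understand a smoothing rule is to apply it many times. The details of the input disappear, and the shape that remains belongs to the rule itself. This is well understood for linear rules, but several popular methods of bias reduction are nonlinear.

Let $X_1,\dots,X_n$ be a random sample from a distribution function $F$, and let $F_n$ be the empirical distribution function. Write $P_s$ for convolution with the centred normal density of variance $s$. With the Gaussian kernel, the estimator of Nadaraya (1964) is $\hat F_h=P_{h^2}F_n$. Adapting an idea of Terrell and Scott (1980), Fauzi and Maesono (2017) proposed the estimator $T_hF_n$, where

$$T_hw=(P_{h^2}w)^{1+\beta}\,(P_{a^2h^2}w)^{-\beta},\qquad \beta=\frac1{a^2-1}. \tag{1}$$

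It is nonnegative, and for the Gaussian kernel their bias expansion reads

$$T_hF=F+\tau\Big[\frac{(F'')^2}{F}-F''''\Big]+o(h^4),\qquad \tau=\frac{a^2h^4}{8}. \tag{2}$$

Related extrapolations were studied by Jones and Foster (1993), and versions with more bandwidths by Xie and Wu (2014). We have not found any study of the compositions $T_h^N$.

If ordinary kernel smoothing is repeated, the scale is $N^{1/2}$ and the limit is normal. For signed weights the question is known as De Forest's problem; see Schoenberg (1953), Greville (1966), and Diaconis and Saloff-Coste (2014). A stable symmetric rule of fourth order has scale $N^{1/4}$. Its limit on distribution functions is the primitive of the function with Fourier transform $e^{-\xi^4}$, and this primitive takes negative values. Geometric extrapolation has fourth order but stays nonnegative, so it cannot have that limit. Does it have a limit at all?

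Our starting point is that the bracket in (2) is the right-hand side of

$$\partial_tw=Aw,\qquad Aw=\frac{(\Delta w)^2}{w}-\Delta^2w. \tag{3}$$

For $u=w^2$ this is $\partial_tu+\sum_{i,j}\partial_i\partial_j(u\,\partial_i\partial_j\log u)=0$, the DLSS equation. Derrida *et al.* (1991) derived it in one dimension for the fluctuations of an interface. Local classical solutions were obtained by Bleher *et al.* (1994). Global weak solutions are due to Jüngel and Pinnau (2000), Jüngel and Matthes (2008), and Gianazza *et al.* (2009). The $L^2$ contractivity of (3) was observed by Jüngel and Pinnau and used for uniqueness by Fischer (2013). Recently Matthes, Savaré and Schlichting (2026) constructed the contraction semigroup for all nonnegative $L^2$ data on bounded convex domains. We claim no novelty for the existence or contractivity of the flow with $L^2$ data.

The convergent approximations of (3) known to us require the solution of a nonlinear system, either algebraic or differential; see Matthes and Osberger (2014), Bukal (2020), and Matthes *et al.* (2023). We show that the closed formula (1) suffices, on the whole space and with no lower bound on the data. The product formulas of Brezis and Pazy (1972) require nonexpansive steps, and we do not know whether $T_h$ is nonexpansive. We use convexity and a new norm inequality instead.

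Section 2 states the results and Section 3 works out an exact example. The proofs are in the appendices.

## 2. Limit Theorems for Repeated Geometric Extrapolation

Let $H$ be the indicator function of $[0,\infty)$, and let $\|\cdot\|$ be the $L^2$ norm. We work under two assumptions.

- **A1.** The kernel is Gaussian, so that $P_s=e^{s\Delta/2}$ on $\mathbb R^d$, and $a>1$ is fixed.
- **A2.** Either **(D)** $d=1$ and $b=H$, or **(L)** $d\ge1$ and $b=0$.

The restriction $a>1$ costs nothing, because (1) is unchanged when $(h,a)$ is replaced by $(ah,1/a)$.

Let $\mathcal W$ be the set of functions $w\ge0$, not a.e. zero, with $w-b\in L^2$. We give it the distance $\|w-z\|$. Let $\mathcal W_1$ be the dense subset on which also $w-b\in L^1$. In case (D), a distribution function belongs to $\mathcal W_1$ if it has a finite mean, and to $\mathcal W$ if $E|X|^{1/2}<\infty$.

The first theorem is an exact inequality for every bandwidth.

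**THEOREM 2.1.** *Under A1 and A2, for every $h>0$ and $w\in\mathcal W_1$,*

$$\int\big[(T_hw)^2-w^2\big]\,dx\le0. \tag{4}$$

*In case (L), $\|T_hw\|\le\|w\|$ for every $w\in\mathcal W$.*

**Remark 1.** The kernel matters. For a compactly supported symmetric kernel with moments $\mu_j$ and for $w=\operatorname{sech}$, Taylor expansion gives the left side of (4) as

$$\frac{a^2h^4}{12}(3\mu_2^2-\mu_4)\|w''\|^2+O(h^6).$$

For the Epanechnikov kernel this is positive when $h$ is small.

Our data may have jumps and zeros, so we must say what a solution of (3) is. Put

$$\eta_\varepsilon(x)=\prod_{i=1}^d\frac{\operatorname{sech}(x_i/\varepsilon)}{\pi\varepsilon},\qquad \bar w=\eta_\varepsilon*w.$$

For a continuous curve $w:[0,\infty)\to\mathcal W$, define

$$D_\varepsilon(t,x)=\bar w(t,x)^2-\bar w(0,x)^2-2\int_0^t(\bar w\,A\bar w)(r,x)\,dr.$$

We call $w$ a *solution* of (3) if $D_\varepsilon(t,x)$ is nondecreasing in $t$ for all $\varepsilon$ and $x$, and if $\int D_\varepsilon(t,x)\,dx\to0$ as $\varepsilon\to0$ for every $t$.

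**THEOREM 2.2.** *Under A1 and A2, let $w_0\in\mathcal W$, $\Theta<\infty$ and $\tau=a^2h^4/8$.*

*(i) As $h\to0$, $T_h^{\lfloor t/\tau\rfloor}w_0$ converges in $\mathcal W$ to a limit $S_tw_0$, uniformly for $0\le t\le\Theta$. The distance to the limit is $O(h^{1/7})$ if $w_0$ is a distribution function, and $O(h^{1/4})$ if $\nabla w_0\in L^2$.*

*(ii) The curve $w(t)=S_tw_0$ is the only solution of (3) starting at $w_0$. In particular it does not depend on $a$. Also $\|S_tw_0-S_tz_0\|\le\|w_0-z_0\|$ for all $z_0\in\mathcal W$.*

*(iii) If $\nabla w$ is locally square integrable on $(0,\infty)\times\mathbb R^d$, which holds whenever $\nabla w_0\in L^2$, then $u=w^2$ satisfies the DLSS equation in the distributional form*

$$\partial_tu+\Delta^2u=4\sum_{i,j}\partial_i\partial_j(\partial_iw\,\partial_jw). \tag{5}$$

**Remark 2.** In case (L), every positive $w\in C([0,\infty);H^4)\cap C^1([0,\infty);L^2)$ satisfying (3) is a solution in our sense, where $H^k$ denotes the Sobolev space. Indeed, the Cauchy–Schwarz inequality gives $\eta_\varepsilon*\{(\Delta w)^2/w\}\ge(\Delta\bar w)^2/\bar w$, so $D_\varepsilon$ is nondecreasing. Its integral is $\|\bar w(t)\|^2-\|\bar w(0)\|^2$, which tends to zero because $\|w(t)\|$ is constant.

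We can now answer the question of the introduction. Here $h$ is fixed.

**THEOREM 2.3.** *Under A1 and in case (D), put $G=S_1H$ and $\lambda_N=h(a^2N/8)^{1/4}$. For every distribution function $F\in\mathcal W$ there is a constant $C=C(F,a,h)$ such that*

$$\int_{-\infty}^\infty\big[(T_h^NF)(\lambda_Nx)-G(x)\big]^2dx\le CN^{-1/14},\qquad N\ge1. \tag{6}$$

*The function $G$ does not depend on $F$, $a$ or $h$. It is strictly positive and real analytic, $G-H\in L^2$, and*

$$G''''-\frac{(G'')^2}{G}=\frac x4\,G'. \tag{7}$$

*Moreover, $G(x)>1$ for some arbitrarily large $x$.*

**Remark 3.** The theorem applies to $F=F_n$ for every sample. The limit for linear fourth order rules solves (7) without the term $(G'')^2/G$. Thus the nonlinearity survives in the limit. It removes the negative values, but an overshoot above one remains.

Finally, consider the nonnegative estimator $S_tF_n$. For $t=a^2h^4/8$, it is the limit of $N$ extrapolations with bandwidth $hN^{-1/4}$. Its error can be bounded for every sample size.

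**THEOREM 2.4.** *Under A1 and in case (D), let $F$ have a finite mean. Then, for all $n\ge1$ and $t\ge0$,*

$$E\|S_tF_n-E(S_tF_n)\|^2\le\frac1n\int F(1-F)\,dx. \tag{8}$$

*If in addition $F$ has a density $f\in H^3$ with $(f')^2/F\in L^2$, where $0/0=0$, then for every sample*

$$\|S_tF_n-F\|\le\|F_n-F\|+t\,\Big\|\frac{(f')^2}{F}-f'''\Big\|. \tag{9}$$

**Remark 4.** The right side of (8) is the integrated variance of $F_n$. For $t=\tau$, the last term of (9) is the norm of the leading bias in (2), and no remainder is needed. These bounds concern $S_tF_n$ and are not asserted for $T_hF_n$.

## 3. An Exact Example

In case (L) with $d=1$, let $w(x)=\exp\{-x^2/(2v)\}$. Then $T_hw$ is a multiple of a function of the same form, with $v$ replaced by

$$v+\frac{8\tau}{v+(1+a^2)h^2}.$$

As $h\to0$, this recursion becomes $\dot v=8/v$. Direct differentiation confirms that

$$\Big(\frac{v_0}{v(t)}\Big)^{1/4}\exp\Big\{-\frac{x^2}{2v(t)}\Big\},\qquad v(t)=(v_0^2+16t)^{1/2},$$

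solves (3), in agreement with Theorem 2.2. For $h=1$ and $a^2=2$ we also find

$$\frac{\|T_hw\|^4}{\|w\|^4}=1-\frac{2v+3}{(v+1)^3(v+3)}.$$

This is less than one, as Theorem 2.1 requires, and it tends to one as $v\to\infty$.

## 4. Conclusion

With the Gaussian kernel, geometric extrapolation is one time step of the DLSS equation in its square root variable. Its repetition therefore obeys a central limit theorem with scale $N^{1/4}$ and a positive, non-normal limit. We do not claim that our convergence rates are sharp. For other kernels the relative weight of the two terms in (2) depends on the kurtosis, and (4) can fail. The behaviour of the iterates for those kernels remains open.

## A Appendices

Write $s_1=h^2$, $s_2=a^2h^2$, $T=T_h$ and $L=(1+\beta)P_{s_1}-\beta P_{s_2}$.

The function $\Psi(p,q)=p^{1+\beta}q^{-\beta}$ is convex, and $\Psi(p,p)=p$. Its tangent plane along the diagonal and Jensen's inequality give

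$$Tw\ge Lw,\qquad \eta_\varepsilon*(Tw)\ge T\bar w. \tag{10}$$

Also, $\Psi$ is Lipschitz on the cone $0\le p\le a^dq$, with $\Psi(0,0)=0$. Comparison of the two normal densities shows that this cone contains $(P_{s_1}w,P_{s_2}w)$. Hence

$$|Tw-Tz|\le C\sum_{i=1}^2P_{s_i}|w-z|,\qquad |Tw-w|\le C\sum_{i=1}^2|P_{s_i}w-w|. \tag{11}$$

Thus $T$ preserves $\mathcal W$ and $\mathcal W_1$, and it is continuous for the $L^1$ and $L^2$ distances.

### A1. Proof of Theorem 2.1

First let $w=c+g$, where $c>0$, $g\ge0$ is smooth, and $g-b$ has compact support. For $0\le\lambda\le1$ put

$$\ell_i=\log P_{\lambda s_i}w,\qquad M=(1+\beta)\ell_1-\beta\ell_2,\qquad Q=\ell_2-\ell_1.$$

Then $e^M$ equals $w$ at $\lambda=0$ and $Tw$ at $\lambda=1$. We have

$$\partial_\lambda\ell_i=\frac{s_i}{2}\big(\Delta\ell_i+|\nabla\ell_i|^2\big),\qquad \ell_1+\ell_2=2M+(1+2\beta)Q.$$

The choice of exponents in (1) means that $(1+\beta)s_1=\beta s_2=:\kappa$. Therefore

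$$\partial_\lambda M=-\frac\kappa2\big[\Delta Q+\nabla Q\cdot\nabla(\ell_1+\ell_2)\big],$$

and so

$$\partial_\lambda e^{2M}=-\kappa\operatorname{div}(e^{2M}\nabla Q)-\kappa(1+2\beta)e^{2M}|\nabla Q|^2.$$

The function $M$ is bounded, and all spatial derivatives of $M$ and $Q$ decay rapidly, uniformly in $\lambda$. Integration over $x$ and $\lambda$ gives (4) for $c+g$.

Now let $c\downarrow0$. The second bound in (11) supplies an integrable majorant independent of $c\le1$, so (4) holds for $g$. Such functions $g$ are dense in $\mathcal W_1$ for the $L^1\cap L^2$ distance. Both assertions follow from the continuity of $T$. ∎

### A2. Proof of Theorem 2.2

The combination of convexity with mollification is borrowed from the analysis of Bellman equations (Krylov, 2000). Step 3 uses a random walk form of the two-index estimates of Crandall and Liggett (1971) and Kobayashi (1975).

For $w,z\in\mathcal W_1$, put $[w,z]=\int(wz-b)\,dx$, so that

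$$\|w-z\|^2=[w,w]+[z,z]-2[w,z].$$

Write $w^y=w(\cdot+y)$ and

$$\delta(w)=\frac12\int(\eta_\varepsilon*\eta_\varepsilon)(y)\,\|w^y-w\|^2\,dy.$$

Integrating the variance $\eta_\varepsilon*w^2-\bar w^2$, and using the symmetry of $\eta_\varepsilon$, we get

$$[\bar w,\bar w]=[w,w]-\delta(w),\qquad \|w-z\|^2=\|\bar w-\bar z\|^2+\delta(w-z). \tag{12}$$

The functional $\delta$ is continuous on $\mathcal W$ and satisfies $\delta(w-z)\le2\delta(w)+2\delta(z)$. For every $w\in\mathcal W$, $\delta(w)\to0$ as $\varepsilon\to0$. For a distribution function, $\|w^y-w\|^2\le|y|$, so $\delta(w)\le C\varepsilon$. If $\nabla w\in L^2$, then $\delta(w)\le C\varepsilon^2\|\nabla w\|^2$.

The Fourier multiplier of $L$ is $\hat L(\xi)=(1+\beta)e^{-s_1|\xi|^2/2}-\beta e^{-s_2|\xi|^2/2}$. Differentiation in $|\xi|^2$ gives

$$0\le1-\hat L\le\tau|\xi|^4,\qquad \big|1-\hat L-\tau|\xi|^4\big|\le Ch^6|\xi|^6. \tag{13}$$

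On $\mathcal W_1$ we have $\int(2w-w^y-w^{-y})z=\int(w^y-w)(z^y-z)$. Hence $\int(w-Lw)z$ is symmetric in $w$ and $z$. If both gradients are in $L^2$, Plancherel's theorem gives

$$\int(w-Lw)z\,dx=(2\pi)^{-d}\int\frac{1-\hat L(\xi)}{|\xi|^2}\,\widehat{\nabla w}(\xi)\cdot\widehat{\nabla z}(-\xi)\,d\xi. \tag{14}$$

*Step 1. A bound on the iterates.* For $w_0\in\mathcal W_1$ and $k\tau\le\Theta$, we claim that $\|T^kw_0-b\|$ is bounded in terms of $\Theta$ and $\|w_0-b\|$.

In case (L) this is Theorem 2.1. In case (D), fix a smooth distribution function $\chi$ with $\chi-H$ compactly supported. By (4), (10), (13) and (14),

$$\|Tw-\chi\|^2-\|w-\chi\|^2\le2\int w(\chi-L\chi)\le2\tau\big(\|w-\chi\|\,\|\chi''''\|+\|\chi''\|^2\big).$$

So $1+\|T^kw_0-\chi\|^2$ grows by a factor of at most $1+C\tau$ in each step, which proves the claim.

Below, constants depend only on $d$, $a$, $\Theta$ and a bound for the $L^2$ distances of the initial functions from $b$.

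*Step 2. One step after mollification.* Let $h\le\varepsilon\le1$ and $\theta=h^2/\varepsilon^2$. Let $w,z\in\mathcal W_1$ obey the bound of Step 1. We have

$$|\partial^\gamma\eta_\varepsilon|\le C_\gamma\varepsilon^{-|\gamma|}\eta_\varepsilon,\qquad \eta_\varepsilon(x+y)\le e^{d|y|/\varepsilon}\eta_\varepsilon(x).$$

In particular, $C^{-1}\eta_\varepsilon\le P_r\eta_\varepsilon\le C\eta_\varepsilon$ for $0\le r\le s_2$.

In case (L) put $m=\bar w$. In case (D) put $m=\min(\bar w,V)$, where $V=\eta_\varepsilon*|w-1|$. Since derivatives annihilate constants, for $1\le|\gamma|\le6$ and $0\le r\le s_2$ we obtain

$$|\partial^\gamma P_r\bar w|\le C\varepsilon^{-|\gamma|}m,\qquad \|\partial^\gamma\bar w\|\le C\varepsilon^{-|\gamma|}. \tag{15}$$

The second bound follows on writing $w=b+(w-b)$.

Let $p=P_{s_1}\bar w$, $q=P_{s_2}\bar w$ and $\rho=(q-p)/p$. Then $p\ge\bar w/C$ and $1+\rho\ge a^{-d}$. Taylor's formula in $r$ gives

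$$p=\bar w+O(\theta m),\qquad q-p=\tfrac12(s_2-s_1)\Delta\bar w+O(\theta^2m).$$

Furthermore,

$$T\bar w-L\bar w=p\big[(1+\rho)^{-\beta}-1+\beta\rho\big]=\tfrac12\beta(1+\beta)p\rho^2+O(p|\rho|^3).$$

Because $\beta(1+\beta)(s_2-s_1)^2=8\tau$ and $m\le\bar w$, it follows that

$$T\bar w=L\bar w+\tau\frac{(\Delta\bar w)^2}{\bar w}+O\Big(\theta^3\frac{m^2}{\bar w}\Big)=\bar w+\tau A\bar w+O(\theta^3\bar w). \tag{16}$$

Next we check that $\int\bar z\,m^2/\bar w\le C$. In case (L), and on $x<0$ in case (D), the integrand is at most $\bar z\bar w$, and the Cauchy–Schwarz inequality applies. On $x>0$ in case (D), we have $m^2/\bar w\le\min(V,2V^2)$, because $\bar w\ge1/2$ when $V\le1/2$. The integrand is then at most $2V^2+|\bar z-1|V$. Both $V$ and $\bar z-1$ are bounded in $L^2(0,\infty)$, so the bound follows.

Combining this with (13)–(16), we get

$$\int(T\bar w-\bar w)\bar z\ge\tau\big[I(\bar w,\bar z)-Ch^2\varepsilon^{-6}\big], \tag{17}$$

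where

$$I(\bar w,\bar z)=\int\Big[\frac{\bar z}{\bar w}(\Delta\bar w)^2-\Delta\bar w\,\Delta\bar z\Big]dx.$$

This quantity satisfies $I(\bar w,\bar w)=0$ and

$$I(\bar w,\bar z)\ge-C\varepsilon^{-4},\qquad I(\bar w,\bar z)+I(\bar z,\bar w)=\int\frac{(\bar z\Delta\bar w-\bar w\Delta\bar z)^2}{\bar w\bar z}\ge0. \tag{18}$$

*Step 3. Comparison of two bandwidths.* Let $w_0,z_0\in\mathcal W_1$ and $h,h'\le\varepsilon\le1$, with corresponding time steps $\tau,\tau'$. Put $w_k=T_h^kw_0$ and $z_l=T_{h'}^lz_0$. Suppose that $t=N\tau$ and $t'=N'\tau'$ are at most $\Theta$.

Define $\Gamma(k,l)=[\bar w_k,\bar z_l]$ and $e_0=C\varepsilon^{-6}(h^2+h'^2)$. By (10) and (17), within the rectangle $[0,N]\times[0,N']$,

$$\begin{aligned}\Gamma(k+1,l)-\Gamma(k,l)&\ge\tau\,[I(\bar w_k,\bar z_l)-e_0],\\ \Gamma(k,l+1)-\Gamma(k,l)&\ge\tau'[I(\bar z_l,\bar w_k)-e_0].\end{aligned} \tag{19}$$

Put $\sigma=\tau\tau'/(\tau+\tau')$. Start a random walk $(k_j,l_j)$ at $(0,0)$. At each step it increases $k$ by one with probability $\sigma/\tau$, and otherwise increases $l$ by one. Stop it at the first time $\nu$ at which $k=N$ or $l=N'$, so that $\nu\le N+N'$.

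By (18) and (19), each step changes $\Gamma$ by at least $-2\sigma e_0$ in conditional mean. Wald's identity gives $\sigma E\nu=\tau Ek_\nu\le\Theta$. Hence

$$E\Gamma(k_\nu,l_\nu)\ge\Gamma(0,0)-2\Theta e_0.$$

The martingale $Y_j=k_j\tau-l_j\tau'$ has step variance $\sigma(\tau+\tau')$, so $EY_\nu^2\le\Theta(\tau+\tau')$. The remaining path from $(k_\nu,l_\nu)$ to $(N,N')$ runs along one side of the rectangle and has duration $|t-t'-Y_\nu|$. Along it, $\Gamma$ decreases by at most $C\varepsilon^{-4}$ per unit of time, again by (18) and (19). Therefore

$$\Gamma(N,N')\ge\Gamma(0,0)-\mathcal E,\qquad \mathcal E=C\big[\varepsilon^{-4}|t-t'|+\varepsilon^{-6}(h^2+h'^2)\big].$$

Now (12) and Theorem 2.1 give

$$\begin{aligned}\|\bar w_N-\bar z_{N'}\|^2+\delta(w_N)+\delta(z_{N'})&=[w_N,w_N]+[z_{N'},z_{N'}]-2\Gamma(N,N')\\&\le\|\bar w_0-\bar z_0\|^2+\delta(w_0)+\delta(z_0)+2\mathcal E.\end{aligned}$$

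Applied to two identical sequences, this yields $\delta(w_N)\le\delta(w_0)+\mathcal E$, and likewise for $z$. Using (12) once more, we conclude that

$$\|w_N-z_{N'}\|^2\le\|w_0-z_0\|^2+2\delta(w_0)+2\delta(z_0)+4\mathcal E. \tag{20}$$

By continuity, (20) extends to $w_0,z_0\in\mathcal W$.

*Step 4. Convergence.* Take $z_0=w_0$ in (20), let $h,h'\to0$, and then let $\varepsilon\to0$. This shows that $T_h^{\lfloor t/\tau\rfloor}w_0$ is uniformly Cauchy on $[0,\Theta]$ and that its limit $S_tw_0$ is continuous in $t$. The limit is not zero, since (10) and (16) give $\bar w_{k+1}\ge(1-C\tau\varepsilon^{-4})\bar w_k$. The same passage to the limit with general $z_0$ gives the contraction property.

Letting only $h'\to0$, we obtain

$$\|T_h^{\lfloor t/\tau\rfloor}w_0-S_tz_0\|^2\le\|w_0-z_0\|^2+2\delta(w_0)+2\delta(z_0)+Ch^2\varepsilon^{-6}. \tag{21}$$

With $z_0=w_0$, the choices $\varepsilon=h^{2/7}$ and $\varepsilon=h^{1/4}$ give the two rates in (i).

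*Step 5. The limit is a solution.* Fix $\varepsilon$. Step 2 remains valid for $\varepsilon>1$ if its constants may depend on $\varepsilon$. Let $w_0\in\mathcal W_1$ and $N=\lfloor t/\tau\rfloor$.

By (10), the functions $R_k=\bar w_{k+1}^2-(T\bar w_k)^2$ are nonnegative. By (16) and Step 4, at every $x$,

$$\sum_{k<N}R_k=\bar w_N^2-\bar w_0^2-2\tau\sum_{k<N}\bar w_kA\bar w_k+O(h^2)\longrightarrow D_\varepsilon(t,x).$$

Thus $D_\varepsilon$ is nondecreasing in $t$.

By (17) with $z=w=w_k$,

$$\int[\bar w_k^2-(T\bar w_k)^2]\le-2\int\bar w_k(T\bar w_k-\bar w_k)\le C_\varepsilon\tau h^2.$$

Together with (12) and Theorem 2.1, this gives

$$\sum_{k<N}\int R_k\le[\bar w_N,\bar w_N]-[\bar w_0,\bar w_0]+O(h^2)\le\delta(w_0)+O(h^2).$$

Fatou's lemma yields $\int D_\varepsilon(t,x)\,dx\le\delta(w_0)$. Monotonicity and this bound extend to $w_0\in\mathcal W$ by the contraction property and Fatou's lemma. So $S_tw_0$ is a solution.

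*Step 6. Uniqueness.* For any solution $w$ and fixed $x$, the function $\bar w(\cdot,x)$ is positive, continuous and locally of bounded variation. The chain rule gives

$$d\bar w=A\bar w\,dt+\frac{dD_\varepsilon}{2\bar w}. \tag{22}$$

If $z$ is another solution, with corresponding function $\tilde D_\varepsilon$, then

$$d(\bar w-\bar z)^2\le2(\bar w-\bar z)(A\bar w-A\bar z)\,dt+dD_\varepsilon+d\tilde D_\varepsilon.$$

Here $A\bar w$ is bounded in $L^2$ on bounded time intervals, because $(\Delta\bar w)^2/\bar w\le C\varepsilon^{-2}|\Delta\bar w|$. Two integrations by parts give the identity of Jüngel and Pinnau,

$$\int(\bar w-\bar z)(A\bar w-A\bar z)=-\int\frac{(\bar z\Delta\bar w-\bar w\Delta\bar z)^2}{\bar w\bar z}\le0. \tag{23}$$

Integrating in $t$ and $x$ and letting $\varepsilon\to0$, we get $\|w(t)-z(t)\|\le\|w(0)-z(0)\|$. This proves (ii).

*Step 7. The distributional form.* Direct differentiation gives

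$$2\bar wA\bar w=-\Delta^2(\bar w^2)+4\sum_{i,j}\partial_i\partial_j(\partial_i\bar w\,\partial_j\bar w).$$

Hence $\bar w$ satisfies (5) with the additional term $\partial_tD_\varepsilon$. This term is a nonnegative measure whose mass on bounded time intervals tends to zero.

If $\nabla w\in L^2_{\rm loc}$, then $\bar w\to w$ and $\nabla\bar w\to\nabla w$ in $L^2_{\rm loc}$. Indeed, the values of $w$ outside a neighbourhood of a given compact set contribute an amount exponentially small in $1/\varepsilon$. This proves (5).

Finally, $S_t$ commutes with translations, so $\|w(t)^y-w(t)\|\le\|w_0^y-w_0\|$. Thus $\nabla w_0\in L^2$ implies $\|\nabla w(t)\|\le\|\nabla w_0\|$. ∎

### A3. Proof of Theorem 2.3

*Convergence.* Dilation gives $(T_hF)(\lambda\,\cdot)=T_{h/\lambda}[F(\lambda\,\cdot)]$. For $\lambda=\lambda_N$, the new bandwidth is $h_N=\{8/(a^2N)\}^{1/4}$, and its time step is $1/N$. Also

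$$\|F(\lambda_N\cdot)-H\|^2=\lambda_N^{-1}\|F-H\|^2.$$

Apply (21) with bandwidth $h_N$, $w_0=F(\lambda_N\cdot)$, $z_0=H$, $t=1$ and $\varepsilon=h_N^{2/7}$. This proves (6) for large $N$, and enlarging $C$ covers the remaining $N$.

Since $H$ is invariant under dilation, the same scaling shows that

$$w(t,x):=S_tH(x)=G(xt^{-1/4}).$$

*Regularity.* By (22), $d\bar w\ge-\partial_x^4\bar w\,dt$. Letting $\varepsilon\to0$, for $0\le r<t$ and $0\le\varphi\in C_c^\infty$ we get

$$\int[w(t)-w(r)]\varphi\,dx\ge-\int_r^t\!\!\int w\,\varphi''''\,dx\,ds. \tag{24}$$

Consequently $G''''-xG'/4\ge0$ as a distribution. Its primitive $G'''-xG/4+\frac14\int_0^xG$ is nondecreasing, hence locally bounded. Thus $G'''\in L^2_{\rm loc}$ and $G\in C^2$.

Theorem 2.2(iii) now applies. With $u=G^2$ and $J=2\{GG''-(G')^2\}$, it gives

$$J''=xu'/4. \tag{25}$$

In particular $J\in C^2$. Where $u>0$, we have $J=u(\log u)''$.

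*Positivity.* Suppose that $G$ has a zero. Then some zero $x_0$ is an endpoint of an interval on which $G>0$. Equation (25) is invariant under reflection, so we may assume that this interval lies to the right of $x_0$.

Since $G\ge0$ is $C^2$, we have $G=O(|x-x_0|^2)$ and $G'=O(|x-x_0|)$. Hence $J(x_0)=J'(x_0)=0$. Integrating (25) twice, we get

$$J(x)=\frac14\int_{x_0}^x(2y-x)u(y)\,dy.$$

So there is a constant $B$ such that

$$|J(x)|\le B\max_{[x_0,x]}u,\qquad x_0\le x\le x_0+1. \tag{26}$$

Choose $c\in(x_0,x_0+1)$ with $u>0$ on $(x_0,c]$ and $eB(c-x_0)^2<2$. We claim that $\max_{[x_0,x]}u=u(x)$ for every $x\in(x_0,c]$.

Otherwise the maximum is attained at an interior point $p$, where $(\log u)'(p)=0$. Let $q$ be the largest point of $(x_0,p)$ with $u(q)=u(p)/e$. By (26), $|(\log u)''|\le eB$ on $[q,p]$. Taylor's formula then gives $1\le eB(p-q)^2/2<1$, which is impossible.

The claim and (26) imply $|(\log u)''|\le B$ on $(x_0,c]$. So $\log u$ is bounded there, contradicting $u(x_0)=0$. Therefore $G>0$ everywhere.

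The relation $G''=\{J/2+(G')^2\}/G$ now gives $G\in C^4$. Since $J''=2\{GG''''-(G'')^2\}$, equation (25) becomes (7). This ordinary differential equation is analytic where $G>0$, so $G$ is analytic.

*Overshoot.* Suppose that $G\le1$ on $[x_1,\infty)$ for some $x_1\ge0$. Then $w(t,x)\le1$ for $x\ge x_1$ and $0<t\le1$.

Take a nonzero smooth function $\psi\ge0$ supported in $(x_1,x_1+1)$. Let $\varphi_0$ be its fourfold primitive from $-\infty$. On $(x_1+1,\infty)$, $\varphi_0$ is a positive cubic polynomial. Put $\varphi(x)=\varphi_0(x)\zeta(x/R)$, where $\zeta\ge0$ is smooth, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$.

For large $R$, we have $\varphi''''\ge-CR^{-1}1_{[R,2R]}$. By (24) and $\int\varphi''''=0$,

$$\int(1-G)\varphi\,dx\le-\int_0^1\!\!\int(1-w)\varphi''''\,dx\,dt\le CR^{-1/2}\sup_{t\le1}\|w(t)-H\|.$$

Letting $R\to\infty$ shows that $G=1$ on $(x_1+1,\infty)$. Analyticity gives $G\equiv1$, which contradicts $G-H\in L^2$. ∎

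### A4. Proof of Theorem 2.4

The mean minimizes the expected squared distance. Hence, by the contraction property, the left side of (8) is at most

$$E\|S_tF_n-S_tF\|^2\le E\|F_n-F\|^2=\frac1n\int F(1-F)\,dx.$$

For (9), put $w(t)=S_tF_n$. By (22),

$$d(\bar w-F)^2\le2(\bar w-F)A\bar w\,dt+dD_\varepsilon.$$

The assumptions give $\bar w-F\in H^4$ and $AF\in L^2$. So the computation (23) applies with $F$ in place of $\bar z$. On the set $\{F=0\}$ we have $F''=0$, and the integrand obtained after the integrations by parts vanishes. Therefore

$$\int(\bar w-F)A\bar w\le\int(\bar w-F)AF\le\|\bar w-F\|\,\|AF\|.$$

Integrate in $t$ and $x$ and let $\varepsilon\to0$. The function $y(t)=\|w(t)-F\|$ then satisfies

$$y(t)^2\le y(0)^2+2\|AF\|\int_0^ty(r)\,dr.$$

This implies $y(t)\le y(0)+t\|AF\|$, which is (9). ∎
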